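# Meta-Paths as Ordinary Paths: Optimal Interpretable Surrogates on Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature-based surrogate for the shortest path problem recommends a sequence of districts, called a meta-path, and leaves the choice of roads to the user. Finding even one best meta-path for a list of cost scenarios is known to be inapproximable. We ask whether this remains true when the districts are regions of a planar map. We show that the meta-paths that never return directly to the previous district correspond one-to-one to the source–sink paths of an acyclic graph of polynomial size. This correspondence preserves the cost in every scenario, for any number of scenarios and arbitrary nonnegative costs. As a consequence, optimal decision trees of fixed depth can be computed in strongly polynomial time on a class of networks that includes the grids used in earlier experiments. The construction extends to a fixed number of U-turns and non-planar districts. Under the Exponential Time Hypothesis, the resulting linear growth of the exponent cannot be avoided.

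## 1 Introduction

### 1.1 Motivation

Route recommendations are easier to accept when they are short and leave room for local knowledge. Goerigk, Hartisch, Merten and Sharma (2024) therefore propose decision trees whose leaves contain *meta-paths*. A meta-path lists the districts to be traversed, and the user takes the best route consistent with this list.

This freedom makes training difficult. For an ordinary path, the total cost over $N$ scenarios is a sum of edge costs, so one shortest path computation finds the best recommendation. For a meta-path, each scenario may cross each border on a different road. The cost of traversing a district then depends on the districts before and after it, in a different way in each scenario. The same authors prove that the best meta-path cannot be approximated, even in acyclic graphs, and they use mixed-integer programming and heuristics instead.

Their reduction, however, relies on edges that cross, whereas their motivating example is a city map and their synthetic networks are grids. This raises a question: *on a map, how much of its history does a meta-path have to remember?* Exponentially many district sequences may lead to the same border. We show that, up to additive constants, only polynomially many of them can be told apart, even by all scenarios together.

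### 1.2 Related Literature

**Interpretable surrogates.** Goerigk and Hartisch (2023) introduced trees that map instances to concrete solutions. We call this the *solution-based* approach. Meta-paths and their two hardness results are due to Goerigk et al. (2024). Later work considers linear surrogates (Goerigk, Hartisch and Merten, 2026) and counterfactual explanations (Goerigk, Kurtz and Merten, 2026). A direct dynamic program for meta-paths tracks one crossing point per scenario and is exponential in $N$. We are not aware of an earlier polynomial algorithm for arbitrary $N$, even on grids with square districts.

**Planar distances and Monge matrices.** Distances between boundary nodes of a planar graph satisfy Monge inequalities. This is a standard tool (Burkard et al., 1996; Fakcharoenphol and Rao, 2006). Russo (2012) measures a Monge matrix by its *core*, which counts the strict inequalities between adjacent rows and columns. The closest result to our analysis is due to Gawrychowski, Gorbachev and Kociumaka (2024): the core of a min-plus product is at most twice the sum of the cores of its factors. Applied once per district, this factor of two gives an exponential bound. We use the same standard monotonicity of minimizers to obtain an additive estimate, and we apply it to all district sequences at once. Counting changes of minimizers is also the idea behind the multiple-source shortest path algorithm of Klein (2005).

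**Other related research.** Merging prefixes with equal normalized cost vectors is the weighted determinization of Mohri (1997). In general it produces exponentially many states, and our contribution is the bound on their number. For unweighted automata, Alanko et al. (2020) show that a suitable order on prefixes keeps determinization small. Shortest paths in a prescribed homotopy class are surveyed by Colin de Verdière (2017). In that problem the class and one metric are given, whereas we choose a common description for many metrics.

### 1.3 Contribution and Structure

Our main result, Theorem 1, represents meta-paths exactly by ordinary paths in an auxiliary graph. Theorem 2 uses it to reduce feature-based surrogates to solution-based ones and to train optimal trees in polynomial time. Theorems 3–5 show that U-turns, crossings, split borders and simplicity constraints each suffice to make the problem NP-hard.

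Section 2 introduces the setting. In Section 3, we construct the auxiliary graph and bound its size. Section 4 applies it to decision trees, and Section 5 concludes. The hardness proofs are in Appendix A. We write $[n]=\{1,\dots,n\}$.

## 2 Meta-Paths on Maps

### 2.1 The Setting

Let $G=(V,E)$ be a directed graph with source $s$, target $t$ and cost scenarios $c^1,\dots,c^N\in\mathbb Q_{\ge0}^E$. Each node $v$ belongs to a district $f(v)$. For districts $a\ne b$, let $E_{ab}$ be the set of edges from $a$ to $b$. If this set is nonempty, we call $g=(a,b)$ a *gate* and also write $E_g$. The districts and gates form the *district graph*. Let $m\ge1$ be the total number of edges between different districts.

Fix a length bound $\Delta\ge2$. A *prefix* is a sequence $\sigma=(a_1,\dots,a_\delta)$ with $2\le\delta\le\Delta$ and $a_1=f(s)$ in which consecutive districts form gates. A *meta-path* is a prefix ending in $f(t)$. If $f(s)=f(t)$, the one-term sequence $(f(s))$ is also a meta-path.

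A walk *follows* a sequence if listing the districts of its nodes and merging consecutive repetitions gives that sequence. A meta-path $\pi$ is *feasible* if some $s$–$t$ walk follows it. Its cost in scenario $j$ is

$$C_j(\pi)=\min\{c^j(W): W\text{ is an $s$–$t$ walk following }\pi\}.$$

Goerigk et al. (2024) also require $W$ to be a simple path. We work with walks in Section 3 and restore this requirement in Section 4.

A **map** is a polygonal drawing of $G$ in the plane together with a simple closed polygonal region $R_a$ for each district $a$. The regions have disjoint interiors and satisfy two conditions.

- **(M1)** The nodes of $a$ and the edges between them lie in the interior of $R_a$.
- **(M2)** If an edge joins $a$ and $b$, then $R_a\cap R_b$ is a single arc, their *border*. Each such edge crosses the border once, at its own interior point of the arc, and otherwise runs in the interiors of $R_a$ and $R_b$.

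Edges may cross, as roads do at bridges. A district $a$ is **flat** if no two edges cross in $R_a$.

Three consecutive districts $(a,b,a')$ of a prefix form a *turn*. It is a **U-turn** if $a=a'$. It is **regular** if $a\ne a'$ and $b$ is flat, and **irregular** otherwise. Let $\Pi_k$ be the set of feasible meta-paths with at most $k$ irregular turns.

### 2.2 Scope of the Setting

**Grids.** The synthetic instances of Goerigk et al. (2024) are grids with square districts and with edges directed north and east. These are maps in which all districts are flat and no U-turn is possible. Hence $\Pi_0$ contains all feasible meta-paths.

**Road networks.** A two-way road is represented by two opposite edges drawn side by side. Both $G$ and the district graph may contain cycles, and $s$ and $t$ may lie anywhere. A meta-path in $\Pi_0$ may revisit a district, provided it does not do so by turning back immediately.

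## 3 Models

We now prove the main result.

**Theorem 1.** *For every map and every $k\ge0$, there is an acyclic graph $H$ with a source, a sink, nonnegative arc costs $\hat c^1,\dots,\hat c^N$ and at most*

$$2+(N\Delta^2m^2)^{k+1}$$

*nodes, together with a bijection $\pi\mapsto H_\pi$ from $\Pi_k$ to the source–sink paths of $H$, such that*

$$\hat c^j(H_\pi)=C_j(\pi)\qquad\text{for all }\pi\in\Pi_k,\ j\in[N].$$

*The graph can be constructed with $(N\Delta|V||E|)^{O(k+1)}$ additions, subtractions and comparisons on numbers of polynomial length.*

### 3.1 The Profile Graph

Let $\sigma$ be a prefix with last gate $g$, and let $e\in E_g$. Define $D_j(\sigma,e)$ as the minimum cost in scenario $j$ of a walk that starts in $s$, follows $\sigma$ and has $e$ as its last edge. If there is no such walk, the value is $\infty$.

Write $d_j(u,v)$ for the distance from $u$ to $v$ within their common district. For an edge $e$ entering a district and an edge $x$ leaving it, put

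$$B_j(e,x)=d_j(\operatorname{head}e,\operatorname{tail}x)+c^j_x .$$

Appending a district $a'$ to $\sigma$ gives the recursion

$$D_j(\sigma a',x)=\min_{e\in E_g}\{D_j(\sigma,e)+B_j(e,x)\}.\tag{1}$$

We call $\sigma$ *viable* if some $D_j(\sigma,e)$ is finite. This does not depend on $j$. For viable $\sigma$, set

$$o_j(\sigma)=\min_{e\in E_g}D_j(\sigma,e),\qquad P_j(\sigma,e)=D_j(\sigma,e)-o_j(\sigma).$$

The array $(P_j(\sigma,e))_{j,e}$ is the **profile** of $\sigma$. The **state** of $\sigma$ consists of its length, its last gate, its number of irregular turns and its profile.

The nodes of the *profile graph* $H$ are a source, a sink and the states of all viable prefixes with at most $k$ irregular turns. For these prefixes, $H$ has the following arcs.

| Arc | Condition | Cost in scenario $j$ |
|---|---|---|
| source to state of $\sigma$ | $\sigma$ has length two | $o_j(\sigma)$ |
| state of $\sigma$ to state of $\sigma a'$ | both are such prefixes | $\min_{e,x}\{P_j(\sigma,e)+B_j(e,x)\}$ |
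| state of $\sigma$ to sink | $\sigma$ is a feasible meta-path | $\min_e\{P_j(\sigma,e)+d_j(\operatorname{head}e,t)\}$ |
| source to sink | $(f(s))$ is a feasible meta-path | $d_j(s,t)$ |

Here $e$ ranges over the last gate of $\sigma$, and $x$ over the last gate of $\sigma a'$.

**Lemma 1.** *The graph $H$ is well defined and acyclic. Its source–sink paths are in bijection with $\Pi_k$, with equal costs in every scenario.*

*Proof.* By (1), the vector $D_j(\sigma a',\cdot)-o_j(\sigma)$ depends only on $a'$ and the state of $\sigma$. The same therefore holds for the viability of $\sigma a'$, for its state and for the arc costs. The existence and costs of an arc to the sink also depend only on the state. Lengths increase along arcs, so $H$ is acyclic.

Different arcs leaving a node append different districts, except for at most one arc that ends the sequence. This gives the bijection. The costs in the second and third rows of the table equal $o_j(\sigma a')-o_j(\sigma)$ and $C_j(\sigma)-o_j(\sigma)$. Thus the costs along $H_\pi$ telescope to $C_j(\pi)$. ∎

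We build $H$ by a forward search. For each state found, we compute its successors from (1) and merge equal states. The search needs to know which districts are flat, but makes no other use of the drawing.

### 3.2 Size of the Profile Graph

A real matrix $A$ with ordered rows and columns is *Monge* if

$$A(i,z)+A(i',z')\le A(i,z')+A(i',z)\qquad\text{for all }i<i',\ z<z'.$$

Let $\operatorname{core}(A)$ be the number of these inequalities with $i'=i+1$ and $z'=z+1$ that are strict. The difference $z\mapsto A(i,z)-A(i+1,z)$ is nondecreasing. If it takes $\nu_i(A)$ distinct values, then

$$\operatorname{core}(A)=\sum_i\bigl(\nu_i(A)-1\bigr).\tag{2}$$

In particular, all but at most $\operatorname{core}(A)$ pairs of consecutive rows differ only by a constant.

The first assertion of the next lemma is classical. We include its proof for completeness.

**Lemma 2.** *Let $A$ be a Monge matrix with $p$ columns, and let $B$ be a $p\times q$ Monge matrix. Then $Z(i,y)=\min_z\{A(i,z)+B(z,y)\}$ is Monge, and*

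$$\operatorname{core}(Z)\le\operatorname{core}(A)+(p-1)q.$$

*Proof.* Let $w(i,y)$ be the smallest minimizer for $Z(i,y)$. For $i<i'$ and $y<y'$, put $z=w(i,y')$ and $z'=w(i',y)$. If $z\le z'$, bound $Z(i,y)$ using $z$ and $Z(i',y')$ using $z'$, and apply the Monge inequality for $B$. If $z>z'$, use $z'$ and $z$, respectively, and apply the inequality for $A$. In both cases,

$$Z(i,y)+Z(i',y')\le Z(i,y')+Z(i',y).$$

Next, $w(i,y)$ is nondecreasing in $i$. Otherwise, with $z'=w(i+1,y)<z=w(i,y)$, we have

$$A(i,z)+B(z,y)<A(i,z')+B(z',y),$$
$$A(i+1,z')+B(z',y)\le A(i+1,z)+B(z,y).$$

The sum of these inequalities contradicts the Monge property of $A$.

Let $\chi_i$ be the number of columns $y$ with $w(i,y)\ne w(i+1,y)$. In each column the minimizer changes at most $p-1$ times, so $\sum_i\chi_i\le(p-1)q$. If $w(i,y)=w(i+1,y)=z$, then

$$Z(i,y)-Z(i+1,y)=A(i,z)-A(i+1,z).$$

Hence $\nu_i(Z)\le\nu_i(A)+\chi_i$, and the bound follows from (2). ∎

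The additive term does not depend on the number of rows. This matters because our rows will be the exponentially many prefixes.

We order the edges of each gate from left to right, as seen by a traveler crossing its border. Along the boundary of $R_b$, this order is counterclockwise for gates entering $b$ and clockwise for gates leaving $b$.

**Lemma 3.** *Let $b$ be a flat, strongly connected district, and let $j\in[N]$.*

*(a) Fix a gate $(a,b)$. Take $E_{ab}$ as rows. As columns, take the edges from $b$ to districts other than $a$, ordered clockwise starting at the border with $a$. Then $B_j$ is Monge.*

*(b) Fix a gate $(b,a')$. Take $E_{ba'}$ as columns. As rows, take the edges into $b$ from districts other than $a'$, ordered counterclockwise starting at the border with $a'$. Then $B_j$ is Monge.*

*In both orders, the edges of each gate are consecutive and appear from left to right.*

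*Proof.* The last assertion follows from (M2). Consider rows $e<\bar e$ and columns $x<\bar x$. In both cases, these edges meet the boundary of $R_b$ in the clockwise cyclic order $\bar e,e,x,\bar x$. The shortest routes through $b$ from $e$ to $\bar x$ and from $\bar e$ to $x$ therefore intersect. Since $b$ is flat, they share a node. Exchanging their continuations at this node gives

$$B_j(e,x)+B_j(\bar e,\bar x)\le B_j(e,\bar x)+B_j(\bar e,x).\qquad∎$$

These orders depend only on the map. We can therefore sort the prefixes in one way that works for all scenarios.

**Lemma 4.** *Let $X_0$ be a set of prefixes of equal length with pairwise different last gates. Let $X_h$ be the set of prefixes obtained from them by appending $h$ districts, each creating a regular turn. Then the viable members of $X_h$ have at most $m+Nhm^2$ different pairs of last gate and profile.*

*Proof.* **Step 1: removing infinite entries.** We add edges inside each district to make it strongly connected, while keeping flat districts flat.

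To do so in a flat district, consider the drawing in its region, including the parts of edges that lead to the boundary. As long as this drawing is disconnected, some face touches two components. We join a node of each by an edge through that face. Finally, we draw a reverse copy beside every internal edge. In other districts, the new edges may be drawn arbitrarily. The gates do not change.

Let $U\ge 0$ bound all finite original values $D_j(\sigma,e)$, and give every new edge cost $2U+1$ in every scenario. Finite values remain unchanged, and infinite values become at least $2U+1$. Thus the original profile of a viable prefix is obtained from its new profile by replacing all entries above $U$ with $\infty$. It suffices to count profiles in the enlarged network, where all values are finite.

**Step 2: a common order.** Let $X_h(g)$ be the members of $X_h$ with last gate $g$. We ignore gates for which this set is empty. Define

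$$A^j_{h,g}=\bigl(D_j(\sigma,e)\bigr)_{\sigma\in X_h(g),\,e\in E_g}.$$

By induction on $h$, we construct an order of each $X_h(g)$ under which $A^j_{h,g}$ is Monge for all $j$. For $h=0$, each matrix has a single row.

Consider a gate $g'=(b,a')$. Every member of $X_{h+1}(g')$ has the form $\sigma a'$ with $\sigma\in X_h(g)$, where $g=(a,b)$, $a\ne a'$ and $b$ is flat. We group these prefixes by $g$ and order the groups as in Lemma 3(b). Within each group, we keep the order of $X_h(g)$.

For two rows in the same group, the Monge inequalities follow from (1), Lemma 3(a) and Lemma 2. Now let $\sigma a'<\bar\sigma a'$ lie in different groups, and let $x<\bar x$ be edges of $g'$. Choose minimizers $e$ for $D_j(\sigma a',\bar x)$ and $\bar e$ for $D_j(\bar\sigma a',x)$ in (1). By the order of the groups, $e<\bar e$ in Lemma 3(b). Hence

$$
\begin{aligned}
D_j(\sigma a',x)+D_j(\bar\sigma a',\bar x)
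&\le D_j(\sigma,e)+D_j(\bar\sigma,\bar e)+B_j(e,x)+B_j(\bar e,\bar x)\\
&\le D_j(\sigma,e)+D_j(\bar\sigma,\bar e)+B_j(e,\bar x)+B_j(\bar e,x)\\
&=D_j(\sigma a',\bar x)+D_j(\bar\sigma a',x).
\end{aligned}
$$

This completes the induction.

**Step 3: the total core grows additively.** Put

$$\Psi^j_h=\sum_g\operatorname{core}(A^j_{h,g}).$$

Then $\Psi^j_0=0$. The matrices for $h+1$ arise from those for $h$ by three operations.

1. For each gate $g$ that has a regular continuation, take the min-plus product of $A^j_{h,g}$ with the matrix of Lemma 3(a). This single product covers all regular continuations $g'$ of $g$. By Lemma 2, it increases the core by at most $(|E_g|-1)\sum_{g'}|E_{g'}|$.
2. Cut each product into consecutive blocks of columns, one for each $g'$. This does not increase the sum of the cores.
3. For each $g'$, stack its blocks in the order of Step 2. Each block creates at most one new pair of adjacent rows, which adds at most $|E_{g'}|-1$ to the core.

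Summing over the regular turns $(g,g')$ with $X_h(g)\neq\emptyset$, we obtain

$$\Psi^j_{h+1}\le\Psi^j_h+\sum_{(g,g')}|E_g|\,|E_{g'}|\le\Psi^j_h+m^2.\tag{3}$$

Thus $\Psi^j_h\le hm^2$.

**Step 4: counting profiles.** Two consecutive prefixes of $X_h(g)$ have the same profile unless, in some scenario, their rows do not differ by a constant. By (2), the set $X_h(g)$ has at most $1+\sum_j\operatorname{core}(A^j_{h,g})$ profiles. There are at most $m$ gates, so summing over $g$ proves the lemma. ∎

Step 4 is where the common order is used. The numbers of profile changes in the individual scenarios are added, whereas without a common order the numbers of profiles could multiply.

*Proof of Theorem 1.* By Lemma 1, it remains to bound the size and the running time. Put $S=N\Delta^2m^2/2\ge2$. Suppose that the members of $X_0$ in Lemma 4 have the same number of irregular turns. Then they and their regular extensions produce at most

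$$\sum_{h=0}^{\Delta-2}(m+Nhm^2)\le S$$

states.

Let $n_\kappa$ be the number of states with exactly $\kappa$ irregular turns. Taking all prefixes of length two as $X_0$ gives $n_0\le S$.

For each state with $\kappa$ irregular turns, choose one representative prefix. Its extensions by one irregular turn have pairwise different last gates, so they can serve as $X_0$. Successor states depend only on the current state and the appended district. Hence every state with $\kappa+1$ irregular turns arises from one of these sets by regular extension, and $n_{\kappa+1}\le Sn_\kappa$. The number of nodes is therefore at most

$$2+\sum_{\kappa=0}^kS^{\kappa+1}\le2+(2S)^{k+1}.$$

Once the distances within districts are known, the successors of a state can be computed with $O(Nm^2)$ operations. Equal states can be merged by sorting. Every finite number that occurs is a signed sum of $O(\Delta|V|)$ edge costs. This proves the claimed running time. ∎

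## 4 Optimal Surrogates

### 4.1 Training Decision Trees

We now return to the original model, in which the user must take a simple path. Each scenario has $F_I$ instance features. A decision tree compares single features with thresholds and assigns a meta-path to each leaf. A decision criterion aggregates the $N$ resulting costs. The Laplace criterion is their sum.

Call a district *isometric* if, in every scenario, the distance between any two of its nodes is the same within the district as in $G$.

**Theorem 2.** *Consider a map with at most $k$ districts that are not flat. Suppose that the district graph is acyclic or that all districts are isometric. Require all routes to be simple paths.*

*(a) The leaves of any decision tree can be relabeled from meta-paths of $G$ to source–sink paths of $H$, or conversely, without increasing the cost of any scenario. Thus, for every nondecreasing criterion, feature-based trees on $G$ and solution-based trees on $H$ have the same optimal value, given the same instance features and tree shapes.*

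*(b) For fixed $k$ and $Q$, a tree of depth at most $Q$ that is optimal for the Laplace criterion can be found in strongly polynomial time.*

*Proof.* We first show that every feasible meta-path can be replaced by one without repeated districts, without increasing its length or any $C_j$. If the district graph is acyclic, there are no repetitions. Otherwise, suppose that $a_i=a_{i'}$ with $i<i'$, and delete $a_{i+1},\dots,a_{i'}$. In an optimal walk for scenario $j$, choose one node from each of these two visits. By isometry, the subwalk between them can be replaced by a path inside $a_i$ of no greater cost. The new walk follows the shortened sequence. We repeat this until no repetition remains.

A feasible meta-path without repeated districts has no U-turn and passes each non-flat district at most once, so it belongs to $\Pi_k$. In any walk following it, every closed subwalk lies within one district and can be deleted. Its costs $C_j$ are therefore attained by simple paths. Requiring simplicity never decreases a cost, so (a) follows from Theorem 1. We may also assume $\Delta\le|V|$.

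For (b), let $T(J,q)$ be the best total cost of a tree of depth at most $q$ on the scenarios $J\subseteq[N]$. By (a), $T(J,0)$ is the length of a shortest source–sink path in $H$ under the costs $\sum_{j\in J}\hat c^j$. For $q\ge1$,

$$T(J,q)=\min\{T(J_{\le},q-1)+T(J_{>},q-1)\},$$

where the minimum is over all threshold splits of $J$, including trivial ones. There are at most $F_I(N+1)$ such splits. The recursion thus needs at most $(2F_I(N+1))^Q$ shortest path computations in $H$. Symmetric trees, which use one split per level, can be enumerated within the same bound. ∎

### 4.2 Discussion and Managerial Insights

For the directed $n\times n$ grid with $F$ square districts, the analysis gives a much smaller graph than the general bound. There are at most $2F$ gates and $4F$ turns, and each gate has $n/\sqrt F$ edges. Each gate and each turn occurs at only one prefix length. The first inequality in (3) therefore gives $\Psi^j_h\le4n^2$ for all $h$. There are fewer than $2\sqrt F$ prefix lengths, so $H$ has at most

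$$2+2F+8Nn^2\sqrt F$$

nodes. With $\Delta=2\sqrt F-1$, it represents all $\binom{2\sqrt F-2}{\sqrt F-1}$ meta-paths.

Because Theorem 1 gives a bijection, other methods for paths carry over as well. For fixed $k$, one can count the members of $\Pi_k$ in polynomial time, or list alternative recommendations in order of total cost (Eppstein, 1998). The convex hull of their cost vectors $(C_1(\pi),\dots,C_N(\pi))$ is a linear image of the unit flow polytope of $H$.

The results also offer guidance for drawing districts. Neighboring districts should share one contiguous border, and bridges should be concentrated in few districts. The size bound does not depend on how many bridges such a district contains. Finally, limiting U-turns simplifies both the recommendations and their computation.

## 5 Conclusion

On a map, the meta-paths with a bounded number of irregular turns are the paths of an ordinary graph of polynomial size, with the same cost in every scenario. For acyclic district graphs and for isometric districts, with a bounded number of non-flat districts, this gives optimal trees of fixed depth in strongly polynomial time.

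Our results are theoretical, and we have not measured profile graphs on real road networks. The forward search is correct on any graph, so such a study would be possible even where the size bound does not apply. Another question is how to draw districts that keep the profile graph small and remain meaningful to users.

## Appendix A: Hardness Results

We show that the restrictions in our results are needed. The first reductions start from Dominating Set. Given a graph on $[r]$ and an integer $d$, it asks for at most $d$ vertices such that every vertex equals or is adjacent to one of them. This problem is NP-complete (Garey and Johnson, 1979) and W[2]-hard in $d$ (Downey and Fellows, 1999). Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $\varphi(d)r^{o(d)}$ for any computable $\varphi$ (Chen et al., 2006). We assume $2\le d\le r$.

As in the second hardness proof of Goerigk et al. (2024), each scenario must change from one lane to another at some point. The new ingredient in Theorem 3(a) is that U-turns keep the lanes apart without any crossing.

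**Theorem 3.** *Consider maps with acyclic $G$ and costs in $\{0,1\}$. Deciding whether a meta-path has cost zero in every scenario is NP-complete and W[2]-hard in $k$ in each of the following settings.*

*(a) All districts are flat, and at most $k$ U-turns are allowed.*

*(b) The district graph is acyclic, and at most $k$ districts are not flat.*

*Under ETH, neither problem can be solved in time $\varphi(k)L^{o(k)}$, where $L$ is the input length.*

*Proof.* Membership in NP is immediate.

(a) **The map.** Place rectangular districts $a_0,\dots,a_d$ from left to right. Fill the gap between $a_{i-1}$ and $a_i$ with $r$ stacked rectangular districts $q_{i,1},\dots,q_{i,r}$. For $0<i<d$, place a rectangular district $b_i$ on top of $a_i$, containing a node $z_i$. Put $z_0=s$ in $a_0$ and $z_d=t$ in $a_d$.

Stage $i\in[d]$ consists of $2r$ directed paths from $z_{i-1}$ to $z_i$, called *rails*. They are drawn side by side and are disjoint except for their ends. For each $v\in[r]$, two neighboring rails, of types 0 and 1, pass through $q_{i,v}$. Inside this district, a *switch* edge leads from the rail of type 0 to the rail of type 1.

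For $0<i<d$, the rails of stage $i$ bend upward in $a_i$ and reach $z_i$ through the left half of the border with $b_i$. The rails of stage $i+1$ return through the right half and bend to the right. Each rail has its own short segment of this border, which it crosses either once or three times in a small zigzag:

- an arriving rail of type $\beta$ crosses $3-2\beta$ times;
- a departing rail of type $\beta'$ crosses $1+2\beta'$ times.

Subdivide the rails so that each edge crosses at most one border. The result is a map of polynomial size in which $G$ is acyclic and all districts are flat.

**The costs.** For each vertex $u\in[r]$, create a scenario in which the following edges have cost one:

- the first edge of every type-1 rail of stage 1;
- the last edge of every type-0 rail of stage $d$;
- the switch in $q_{i,v}$, whenever $v$ does not dominate $u$.

In one further *control* scenario, all switches and all edges of type-1 rails have cost one. All other costs are zero. Set $k=3(d-1)$ and $\Delta=6d-3$.

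**Correctness.** The meta-paths of cost zero in the control scenario are exactly the sequences

$$(a_0,\ q_{1,v_1},\ a_1,b_1,a_1,b_1,a_1,\ q_{2,v_2},\ \dots,\ q_{d,v_d},\ a_d)$$

with $v_1,\dots,v_d\in[r]$, in which each border between $a_i$ and $b_i$ is crossed four times. They have length $\Delta$ and $k$ U-turns.

A path arriving at $z_i$ on type $\beta$ and departing on type $\beta'$ crosses this border $4+2(\beta'-\beta)$ times. It therefore follows the sequence above if and only if it passes through all $q_{i,v_i}$ and keeps its type at each $z_i$ with $0<i<d$.

In scenario $u$, such a path has cost zero exactly when it starts on type 0, ends on type 1 and changes type at a free switch. This is possible if and only if some $v_i$ dominates $u$. Hence a meta-path of cost zero in all scenarios exists if and only if there is a dominating set of size at most $d$.

(b) Remove the districts $b_i$, the zigzags and the control scenario. For $0<i<d$, replace $z_i$ by two nodes in $a_i$, one joining all rails of type 0 and one joining all rails of type 1. Crossings occur only in $a_1,\dots,a_{d-1}$, and the district graph is acyclic. Types can again change only at switches, so the same equivalence holds with $k=d-1$.

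In both cases $k=O(d)$, which gives all the claims. ∎

Next, we consider the requirement that a border is a single arc.

**Theorem 4.** *If (M2) is relaxed to allow borders consisting of two arcs, minimizing $\sum_jC_j(\pi)$ is NP-hard, even if all districts are flat and both $G$ and the district graph are acyclic.*

*Proof.* Place districts $a_0,\dots,a_r$ from left to right. Insert a small district $q_v$ in the middle of the border between $a_{v-1}$ and $a_v$. It splits this border into a lower and an upper arc.

Each $a_v$ contains a lower node $z_v^0$ and an upper node $z_v^1$. Each $q_v$ contains a lower node $y_v^0$ and an upper node $y_v^1$. For $\beta\in\{0,1\}$, add the direct edge $z_{v-1}^\beta\to z_v^\beta$ and the path $z_{v-1}^\beta\to y_v^\beta\to z_v^\beta$. The direct edges pass below and above $q_v$, respectively. Add the switch $y_v^0\to y_v^1$, and set $s=z_0^0$, $t=z_r^1$ and $\Delta=2r+1$. No edges cross.

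In scenario $u\in[r]$, every edge entering a district $q_v$ costs one. The switch in $q_v$ costs $r^2$ if $v$ does not dominate $u$. All other costs are zero.

Feasible meta-paths correspond to the nonempty sets $X\subseteq[r]$ of visited districts $q_v$, and every $s$–$t$ path uses exactly one switch. If $X$ is dominating, the total cost is $r|X|\le r^2$. Otherwise, it exceeds $r^2$. An optimal meta-path thus yields a minimum dominating set. ∎

Finally, Theorem 1 cannot be extended from walks to simple paths on all maps, unless P = NP. We use the following result of Kratochvíl, Lubiw and Nešetřil (1991). Given a drawing of an undirected graph with vertices $s$ and $t$, it is NP-complete to decide whether some $s$–$t$ path contains no two crossing edges.

**Theorem 5.** *On maps in which all districts are flat, it is NP-complete to decide whether some simple $s$–$t$ path follows a meta-path without U-turns.*

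*Proof.* Membership in NP is immediate. In the given drawing, replace each edge by two opposite arcs drawn side by side. At each crossing of two arcs, insert a common node $z$. Insert nodes $x_1,y_1$ just before and after $z$ on the first arc, and nodes $x_2,y_2$ on the second.

Form the districts $\{z\}$, $\{x_1,y_2\}$ and $\{x_2,y_1\}$. The branches containing $x_1$ and $y_2$ are adjacent around $z$. We can therefore draw these districts as a small region around $z$ and the two halves of a ring surrounding it. No edge joins the two halves, so (M2) imposes no condition on their intersection.

Subdivide once every edge not incident to a crossing node $z$. Make each remaining node its own district, drawn as a thin region along its incident edges, and let $\Delta$ be the number of nodes. This gives a map with only flat districts.

The passages $x_1\to z\to y_2$ and $x_2\to z\to y_1$ are U-turns, and no other U-turn is possible. Hence the walks without U-turns are exactly those that stay on their arc at every crossing. Such an $s$–$t$ walk is simple if and only if it corresponds to a path of the original graph with no two crossing edges. ∎
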